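# A Short Proof of Consistency for Cost-Aware Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schuurmans and Patrinos showed that the optimal value of their cost-aware distributionally robust optimization method (Cadro) converges almost surely to the true optimal cost. We prove this theorem, under the same hypotheses, by one chain of inequalities that starts and ends at the true optimal cost. The proof needs no stability theory for parametric optimization, and it treats both of their mean bounds at once. It also gives an explicit error bound and shows that the returned decisions are asymptotically optimal.

## I. Introduction

This note concerns the stochastic program

$$
\operatorname*{minimize}_{x\in X}\ \mathbb E[\ell(x,\xi)] \tag{1}
$$

when the law of $\xi$ is known only through a sample. The sample average approximation (SAA) substitutes the empirical law, and tends to underestimate the optimal cost [1]. Distributionally robust optimization (DRO) minimizes the largest expected cost over an *ambiguity set* of plausible laws [2]. Its value should bound the true cost of the returned decision with high probability. It should also be *consistent*, that is, converge to the optimal value of (1).

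For finitely supported $\xi$, Schuurmans and Patrinos [3] obtained both properties with an ambiguity set defined by a single linear inequality. Their method, Cadro, computes an SAA solution from part of the data. It uses the remainder to bound the expected cost of that solution, either by Hoeffding's inequality or by Anderson's ordered mean bound [4], [5]. The high-probability guarantee is then immediate, and the main theorem is consistency [3, Thms. IV.3 and IV.4]. A recent sequel [6] treats general distributions but leaves consistency to future work. We know of no proof other than the original one.

That proof studies how optimal values and minimizers depend on the distribution. It passes through six auxiliary results [3, Lem. IV.2, Lems. A.2–A.5, Cor. A.6]. At their core are a parametric stability theorem of Rockafellar and Wets [7, Thm. 1.17] and a contradiction argument about cluster points of SAA solutions.

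This analysis can be avoided. Only three decisions matter: a true minimizer, the SAA solution and the DRO solution. Each is at least as good as the next for its own objective, so the three comparisons form a cycle. Going around the cycle incurs only the sampling errors and the margin in the mean bound. We never need to know where the decisions accumulate, or that the optimal value is continuous.

The individual ingredients have precedents. We retain two observations from [3], and reprove both: the sandwich for the DRO value in its eq. (20), and the union of level sets in its Lemmas A.3–A.4. Testing an empirical minimizer against a true one is the standard argument for empirical risk minimization [1], [8]. The integral in (6) below is Anderson's construction written in terms of quantiles, and its comparison with Hoeffding's bound appears in [9, §8.2].

*Contributions.* (i) We prove both consistency theorems of [3] with one argument, whose only outside tools are the extreme value theorem and the strong law of large numbers. (ii) The same argument bounds the error of the value and the suboptimality of the decision, for every sample. (iii) We show by example that the one remaining use of continuity cannot be dropped.

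*Notation.* Let $[d]=\{1,\dots,d\}$, and let $\Delta_d$ be the probability simplex in $\mathbb R^d$, with vertices $\mathbf e_1,\dots,\mathbf e_d$. A vector $v$ has extreme entries $v_{\min}$, $v_{\max}$ and range $\operatorname{rg}(v)=v_{\max}-v_{\min}$.

## II. Problem Statement

The setting is that of [3]. The set $X\subseteq\mathbb R^n$ is nonempty and closed. The observations $\xi_1,\xi_2,\dots$ are i.i.d. in $[d]$ with law $p^\star\in\Delta_d$, which may have zero entries. Write $\ell_i=\ell(\cdot,i)$ for the real-valued cost in scenario $i$, and put

$$
L(x)=(\ell_1(x),\dots,\ell_d(x)),\qquad V(x,p)=\langle p,L(x)\rangle,\qquad V^\star=\min_{x\in X}V(x,p^\star).
$$

**Assumption II.1 (Regularity).** Each $\ell_i$ is continuous on $X$, and $\{x\in X\mid \ell_i(x)\le t\}$ is bounded for every $t\in\mathbb R$.

This assumption is in force except in Section V. It ensures that all minimizers below exist, as the proof of Theorem IV.2 will show. They need not be unique, and no convexity is assumed.

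## III. Cost-Aware DRO

We recall the method of [3] and isolate the property of its mean bounds that the proof uses.

### A. Splitting the data

Fix $c\in(0,1)$ and integers $\tau=\tau(m)$ with

$$
\tau(m)\le cm,\qquad \tau(m)\to\infty. \tag{2}
$$

We consider sample sizes $m$ for which $\tau\ge1$. The *training* sample $\xi_1,\dots,\xi_\tau$ has empirical distribution $\hat p_{\mathrm T}$. The *calibration* sample $\xi_{\tau+1},\dots,\xi_m$ has size $m'=m-\tau$ and empirical distribution $\hat p_{\mathrm C}$.

### B. Mean bounds

Let $\gamma=\gamma_m\in(0,1]$. Given $v\in\mathbb R^d$, sort the calibration values $v_{\xi_{\tau+1}},\dots,v_{\xi_m}$ as $\eta_{(1)}\le\dots\le\eta_{(m')}$. The *ordered mean bound* is

$$
\alpha_m(v)=\Big(\frac{\kappa}{m'}-\gamma\Big)\eta_{(\kappa)}+\frac1{m'}\sum_{k=\kappa+1}^{m'}\eta_{(k)}+\gamma v_{\max},\qquad \kappa=\lceil m'\gamma\rceil, \tag{3}
$$

and the *Hoeffding bound* is

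$$
\alpha_m(v)=\langle\hat p_{\mathrm C},v\rangle+\gamma\operatorname{rg}(v). \tag{4}
$$

Both satisfy

$$
0\le\alpha_m(v)-\langle\hat p_{\mathrm C},v\rangle\le\gamma\operatorname{rg}(v). \tag{5}
$$

This is clear for (4). For (3), set $h(t)=\eta_{(\lceil m't\rceil)}$ on $(0,1]$ and $h(t)=v_{\max}$ for $t>1$. Then

$$
\alpha_m(v)=\int_\gamma^{1+\gamma}h(t)\,dt,\qquad \langle\hat p_{\mathrm C},v\rangle=\int_0^1h(t)\,dt. \tag{6}
$$

The difference is $\int_0^\gamma(v_{\max}-h(t))\,dt$, whose integrand lies in $[0,\operatorname{rg}(v)]$. This proves (5).

### C. Selection of $\gamma$

For a prescribed $\beta\in(0,1)$, the parameter is chosen so that

$$
\mathbb P\big[\langle p^\star,v\rangle\le\alpha_m(v)\big]\ge1-\beta\quad\text{for each fixed }v\in\mathbb R^d. \tag{7}
$$

The consistency proofs in [3] use the value

$$
\gamma_m=\min\Big\{1,\sqrt{\tfrac{\log(1/\beta)}{2m'}}\Big\}, \tag{8}
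$$

which tends to zero because $m'\ge(1-c)m$. For (3), one may also calibrate $\gamma_m$ numerically, and the resulting values tend to zero as well (see the Appendix). Our proof covers every sequence $\gamma_m\to0$ and does not use (7).

### D. The DRO problem

Using only the training sample, choose any $\bar x_m\in\operatorname{argmin}_{x\in X}V(x,\hat p_{\mathrm T})$, and put

$$
v_m=L(\bar x_m),\qquad \mathcal A_m=\{p\in\Delta_d\mid\langle p,v_m\rangle\le\alpha_m(v_m)\}.
$$

By (5), $\hat p_{\mathrm C}\in\mathcal A_m$. Cadro returns the value and any minimizer $\hat x_m$ of

$$
\hat V_m=\min_{x\in X}\max_{p\in\mathcal A_m}V(x,p). \tag{DRO}
$$

## IV. Theoretical Properties

We first record the finite-sample guarantee [3, Thm. IV.1]. Its proof is the original one and is included only for completeness.

**Theorem IV.1 (Out-of-sample guarantee).** *If (7) holds, then $\mathbb P[V(\hat x_m,p^\star)\le\hat V_m]\ge1-\beta$.*

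*Proof.* Conditioning on the training sample fixes $v_m$ and leaves the law of the calibration sample unchanged. Hence (7) gives $\mathbb P[p^\star\in\mathcal A_m]\ge1-\beta$. On this event, $V(\hat x_m,p^\star)\le\max_{p\in\mathcal A_m}V(\hat x_m,p)=\hat V_m$. ∎

The next result contains [3, Thms. IV.3 and IV.4].

**Theorem IV.2 (Consistency).** *Let $\alpha_m$ be given by (3) or (4). There is a constant $R$, depending only on $X$ and $L$, such that for every sample*

$$
\max\big\{|\hat V_m-V^\star|,\ V(\hat x_m,p^\star)-V^\star\big\}\le R\big(\gamma_m+\|\hat p_{\mathrm T}-p^\star\|_1+\|\hat p_{\mathrm C}-p^\star\|_1\big). \tag{9}
$$

*If $\gamma_m\to0$, then almost surely $\hat V_m\to V^\star$ and $V(\hat x_m,p^\star)\to V^\star$.*

*Proof.* *Step 1: One compact set contains all minimizers.* Fix $x_0\in X$ and let $M=\max_i\ell_i(x_0)$. The set

$$
K=\bigcup_{i\in[d]}\{x\in X\mid\ell_i(x)\le M\}
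$$

contains $x_0$ and is compact by Assumption II.1. For any nonempty closed $\mathcal A\subseteq\Delta_d$, the continuous function $x\mapsto\max_{p\in\mathcal A}V(x,p)$ is at most $M$ at $x_0$ and exceeds $M$ on $X\setminus K$. So it has minimizers over $X$, and they all lie in $K$. Taking $\mathcal A=\{p^\star\}$, $\{\hat p_{\mathrm T}\}$ and $\mathcal A_m$ shows that $K$ contains a true minimizer $x^\star$, as well as $\bar x_m$ and $\hat x_m$.

Let $R=\max_{x\in K}\operatorname{rg}(L(x))$, which is finite by continuity. Then

$$
|V(x,p)-V(x,p^\star)|\le\tfrac R2\|p-p^\star\|_1\qquad(x\in K,\ p\in\Delta_d). \tag{10}
$$

Indeed, the entries of $p-p^\star$ sum to zero, so we may shift those of $L(x)$ by a common constant into $[-R/2,R/2]$.

*Step 2: The cycle.* Put $a=\frac R2\|\hat p_{\mathrm T}-p^\star\|_1$ and $b=\frac R2\|\hat p_{\mathrm C}-p^\star\|_1$. Then

$$
\begin{aligned}
V^\star-b
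&\le V(\hat x_m,p^\star)-b &&\text{by definition of }V^\star\\
&\le V(\hat x_m,\hat p_{\mathrm C}) &&\text{by (10)}\\
&\le \hat V_m &&\text{since }\hat p_{\mathrm C}\in\mathcal A_m\\
&\le \alpha_m(v_m) &&\text{taking }x=\bar x_m\text{ in (DRO)}\\
&\le V(\bar x_m,\hat p_{\mathrm C})+R\gamma_m &&\text{by (5)}\\
&\le V(\bar x_m,\hat p_{\mathrm T})+a+b+R\gamma_m &&\text{by (10), twice}\\
&\le V(x^\star,\hat p_{\mathrm T})+a+b+R\gamma_m &&\text{by definition of }\bar x_m\\
&\le V^\star+2a+b+R\gamma_m &&\text{by (10).}
\end{aligned}
$$

The two ends differ by $2a+2b+R\gamma_m$, which is the right-hand side of (9). Both $V^\star$ and $\hat V_m$ lie between them, and $V(\hat x_m,p^\star)-V^\star$ is the gap in the first line. This proves (9).

*Step 3: The limit.* Let $S_k=\sum_{j=1}^k(\mathbf e_{\xi_j}-p^\star)$. By the strong law, $S_k/k\to0$ almost surely. On that event, (2) gives $\hat p_{\mathrm T}-p^\star=S_\tau/\tau\to0$ and

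$$
\|\hat p_{\mathrm C}-p^\star\|_1=\frac{\|S_m-S_\tau\|_1}{m-\tau}\le\frac1{1-c}\Big(\frac{\|S_m\|_1}{m}+\frac{\|S_\tau\|_1}{\tau}\Big)\to0 .
$$

If $\gamma_m\to0$, the right-hand side of (9) therefore tends to zero. ∎

**Remark IV.3 (Rate).** The empirical distribution $\hat p$ of $k$ observations satisfies $\mathbb E\|\hat p-p^\star\|_1\le\sum_i\sqrt{p_i^\star/k}\le\sqrt{d/k}$, by two applications of Cauchy–Schwarz. The left-hand side of (9) thus has expectation at most

$$
R\big(\gamma_m+\sqrt{d/\tau}+\sqrt{d/m'}\big).
$$

With (8) and $\tau$ of order $m$, this is $O(m^{-1/2})$, uniformly in $p^\star$.

**Remark IV.4 (Smaller ambiguity sets).** The proof is unchanged if $\mathcal A_m$ is replaced by a closed subset containing $\hat p_{\mathrm C}$. One such subset is $\mathcal B_m(v_m)$, where

$$
\mathcal B_m(v)=\Big\{p\in\Delta_d\ \Big|\ \sum_{i:\,v_i\le\eta_{(k)}}p_i\ge\frac k{m'}-\gamma\ \text{ for all }k\in[m']\Big\}. \tag{11}
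$$

It contains $\hat p_{\mathrm C}$ because at least $k$ calibration values are at most $\eta_{(k)}$, and it lies in $\mathcal A_m$ by Lemma A.1(ii). This is the stochastic dominance set of [6, eq. (3) and Prop. 2], with cost bound $v_{\max}$. Hence that method is also consistent when the support is finite and the reference decision is $\bar x_m$.

## V. Illustrative Example

Apart from the existence of minimizers, continuity served only to make $R$ finite. The following example shows that lower semicontinuity would not suffice.

Let $X=[0,1]$, fix an irrational $\theta\in(0,1)$, and take $p^\star=(\theta,1-\theta,0)$. Define

$$
\ell_1(x)=(1-x)^2,\qquad \ell_2(x)=x^2,\qquad \ell_3(x)=\begin{cases}|x-\theta|^{-4},&x\ne\theta,\\0,&x=\theta.\end{cases}
$$

These costs are finite and lower semicontinuous on a compact set, and $V^\star=\theta(1-\theta)<1/4$. Use $\tau=\lfloor m/2\rfloor$ and (8).

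Almost surely scenario 3 never occurs, and $\bar x_m$ is the training frequency of scenario 1. It is rational, so $\bar x_m\ne\theta$. Hoeffding's inequality gives $\mathbb P[|\bar x_m-\theta|>\tau^{-1/4}]\le2e^{-2\sqrt\tau}$. By the Borel–Cantelli lemma, almost surely $\ell_3(\bar x_m)\ge\tau$ for all large $m$.

The bound (3) is then at least $\gamma_m\tau$, and so is (4), by (5). Since $\gamma_m\tau\to\infty$ while $\ell_1,\ell_2\le1$ on $X$, eventually $\mathbf e_1,\mathbf e_2\in\mathcal A_m$. From then on,

$$
\hat V_m\ge\min_{x\in[0,1]}\max\{(1-x)^2,x^2\}=\tfrac14>V^\star,
$$

so consistency fails almost surely.

## VI. Conclusion and Future Work

Consistency of Cadro follows from a cyclic comparison of three decisions on one compact set. This comparison replaces the parametric stability analysis, covers both mean bounds and quantifies the error. For the general distributions of [6], one would need a uniform law of large numbers in place of (10), together with control of the upper bound on the reference cost. We do not treat that case here.

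## Appendix

### A. Calibration of the mean bounds

The proof of Theorem IV.2 does not use this appendix. Its purpose is to verify the facts about calibration mentioned in Section III-C and Remark IV.4. The argument is Anderson's [4]; see also [5] and [6, §3].

Write $N=m'$. Let $U_{(1)}\le\dots\le U_{(N)}$ be the order statistics of $N$ independent uniform variables on $(0,1)$, and put $D_N=\max_{k\in[N]}(k/N-U_{(k)})$. Let $g_N$ be the least number with $\mathbb P[D_N\le g_N]\ge1-\beta$.

**Lemma A.1 (Calibration).** *Fix $v\in\mathbb R^d$, and let $\alpha_m$ be given by (3) or (4). Then:*

*(i) $g_N\in(0,1)$, and $g_N\to0$ as $N\to\infty$;*

*(ii) every $p\in\mathcal B_m(v)$ satisfies $\langle p,v\rangle\le\alpha_m(v)$;*

*(iii) if $\gamma\ge g_N$, then $\mathbb P[p^\star\in\mathcal B_m(v)]\ge1-\beta$, and hence (7) holds.*

*Proof.* (i) Almost surely $0<D_N<1$, which gives $g_N\in(0,1)$. By the Glivenko–Cantelli theorem, the empirical distribution function of the uniform variables converges uniformly to the identity on $[0,1]$, almost surely. Thus $D_N\to0$ in probability, and $g_N\to0$.

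(ii) By (5), it suffices to treat (3). Let $F_p(s)=\sum_{i:\,v_i\le s}p_i$ and $Q_p(t)=\min\{s\mid F_p(s)\ge t\}$ for $t\in(0,1)$. If $t+\gamma\le1$, take $k=\lceil N(t+\gamma)\rceil$. Then (11) gives $F_p(\eta_{(k)})\ge t$, so $Q_p(t)\le\eta_{(k)}=h(t+\gamma)$. If $t+\gamma>1$, then $Q_p(t)\le v_{\max}=h(t+\gamma)$. Integrating and using (6) gives $\langle p,v\rangle=\int_0^1Q_p(t)\,dt\le\alpha_m(v)$.

(iii) We may realize the sorted calibration values as $\eta_{(k)}=Q_{p^\star}(U_{(k)})$. On the event $D_N\le\gamma$, we have $F_{p^\star}(\eta_{(k)})\ge U_{(k)}\ge k/N-\gamma$ for all $k$. That is, $p^\star\in\mathcal B_m(v)$. ∎

Consequently, the least valid $\gamma$ is at most $g_N$. The root-finding procedure of [5] returns $\max\{g_N,1/N\}$. Both tend to zero, so Theorem IV.2 applies to them.

Finally, the one-sided Dvoretzky–Kiefer–Wolfowitz–Massart inequality states that $\mathbb P[D_N>g]\le e^{-2Ng^2}$ for all $g\ge0$ (see [10], and [11, Cor. 2] for the full range of $g$). The explicit value (8) is therefore at least $g_N$, and so it satisfies (7).
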